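# THE CONTINUITY OF AFFINE EQUIVARIANT LOCATION AND DISPERSION FUNCTIONALS IN HIGH DIMENSIONS

Claude

*Autonomous unpublished manuscript*

We determine, up to constants free of the dimension $k$, the smallest modulus of continuity that an affine equivariant location and dispersion functional can have on a fixed neighbourhood of the normal distribution. For the Vapnik–Cervonenkis metric based on ellipsoids it is $\min(k\delta,\delta^{1/2})$, and it is attained by a functional with breakdown point $1/2$. For the Prohorov version of that metric it is $\min(k\delta,1)$, so that no functional is continuous uniformly in $k$. On neighbourhoods of the second kind, the best rate at which any equivariant dispersion functional can be estimated in operator norm is $(k\log k/n)^{1/2}$.

*Key words and phrases.* Affine invariant metrics, Hölder conditions, breakdown point, high dimensions, minimax rates.

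## 1. Introduction and notation.

**1.1. Introduction.** Continuity has been part of the definition of robustness since Hampel (1971). For multivariate location and dispersion, Davies (1992) argued that it should be measured in a metric which is affine invariant and weak enough for empirical measures to converge. He introduced two such metrics, both based on ellipsoids: a Vapnik–Cervonenkis metric $d_{\mathfrak{VE}}$ and a weaker one, $d_{\mathfrak E}$, of Prohorov type. He showed that the minimum volume ellipsoid has breakdown point $1/2$ but satisfies only a Hölder condition of order $1/2$ at the model. Arbitrarily close to the model it is not even uniquely defined. This raises the question of how well any equivariant functional can behave on a whole neighbourhood of the model.

Later work gives two kinds of answer. In fixed dimension there are smooth functionals. Davies (1998) constructed high breakdown examples on the line, and Dudley, Sidenko and Wang (2009) treated the multivariate $t$-functionals, whose breakdown point decreases with the dimension. There are also functionals which satisfy a Lipschitz condition *at the model* with a constant independent of the dimension [Donoho and Liu (1988), Chen, Gao and Ren (2018) and Zhu, Jiao and Steinhardt (2022)]. He and Simpson (1993) examined the conflict between small bias and local linearity.

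A condition at the model does not settle the question. If two distributions are both at distance $\varepsilon$ from the model, it allows the functional to jump by a multiple of $\varepsilon$ between them, however close they are to each other. Thus it does not ensure that the analysis of approximately normal data is stable, nor that the value of the functional can be estimated.

In this paper we answer the question for the normal model in all dimensions. Fix a neighbourhood of radius $\varepsilon<1/2$, and consider the largest change of a functional between two of its members which are at most $\delta$ apart. Our main result, Theorem 4, is that the minimum of this quantity over all affine equivariant functionals on $\mathbb R^k$ has the exact order

$$\min(k\delta,\ \delta^{1/2})\quad\text{for } d_{\mathfrak{VE}},\qquad\qquad \min(k\delta,\ 1)\quad\text{for } d_{\mathfrak E}.\tag{1}$$

Dispersion matrices are compared here in relative operator norm. The first statement also holds in Frobenius norm, and the second also holds for the metric based on strips. So the two ellipsoid metrics lead to different theories. In the stronger one, $1/2$ is the best Hölder order which can hold uniformly in the dimension. In the weaker one no modulus of continuity holds uniformly in the dimension, however small the neighbourhood.

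Section 2 compares the metrics. In Section 3 we construct a uniquely defined equivariant functional which has breakdown point $1/2$, is Lipschitz at the model with a dimension-free constant, and attains the first bound in (1). It is the mean of a log-concave distribution on the parameter space. Exponential weights and strong convexity are familiar means of obtaining stability in differential privacy [McSherry and Talwar (2007) and Kothari, Manurangsi and Velingker (2022)], and the exponent $1/2$ is that of Minty's (1970) extension theorem for maps into Hilbert space. For the second bound we prove a stability inequality for the $\ell$-ellipsoid of Lewis (1979) and Figiel and Tomczak-Jaegermann (1979).

Section 4 contains the lower bounds. The closest earlier result is that of Iverson, Kamath, Mouzakis and Smith (2026), who bound from below the change in an accurate estimator of a normal mean when a fraction of the sample is altered. Our argument correlates the estimator with the score of one observation. This is the fingerprinting method of Bun, Ullman and Vadhan (2018), applied to covariance matrices by Kamath, Mouzakis and Singhal (2022) and Narayanan (2023). That method assumes that the estimator is accurate. We show that equivariance can take the place of this assumption. We also give an explicit smooth distribution at which all equivariant dispersion functionals are unstable, and we show that giving up equivariance does not restore continuity.

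Section 5 gives the statistical consequence. At the normal distribution the dispersion matrix can be estimated in operator norm at the rate $(k/n)^{1/2}$. For general distributions the sample covariance matrix incurs a further factor $(\log k)^{1/2}$ [Rudelson (1999)], which robust estimators remove under a fourth moment condition [Abdalla and Zhivotovskiy (2022)]. On a $d_{\mathfrak E}$-neighbourhood of the normal distribution the factor cannot be removed. Even if the statistician may choose both the equivariant functional and its estimator, the best uniform rate is exactly $(k\log k/n)^{1/2}$.

We treat only the normal model, and we make no claim that our functionals are easy to compute.

**1.2. Notation.** We write $\mathrm{PDS}(k)$ for the positive definite symmetric $k\times k$ matrices. The normal distribution with parameter $\theta=(\mu,\Sigma)\in\mathbb R^k\times\mathrm{PDS}(k)$ is $N_\theta$ or $N(\mu,\Sigma)$. We put $\theta_0=(0,I_k)$ and $N=N_{\theta_0}$. The image of a distribution $Q$ under $A$ is $Q^A$, and $\hat Q_m$ is the empirical measure of $m$ independent observations from $Q$. Functionals and estimators are taken to be Borel measurable.

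The Euclidean norm is $\|\cdot\|$. For matrices, $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are the trace, Frobenius and operator norms, $\langle A,B\rangle=\operatorname{tr}A^TB$, and $\preceq$ is the positive semidefinite order. For $p=2,\infty$ let

$$\rho_p(\Sigma,\Sigma')=\|\log(\Sigma^{-1/2}\Sigma'\Sigma^{-1/2})\|_p .$$

This is a metric, it is invariant under $\Sigma\mapsto A\Sigma A^T$, and

$$\|\log\Sigma-\log\Sigma'\|_p\le\rho_p(\Sigma,\Sigma')\tag{2}$$

[Bhatia (2007), Chapter 6]. For full parameters we set

$$\rho_p(\theta,\theta')=\rho_p(\Sigma,\Sigma')+\|\Sigma^{-1/2}(\mu-\mu')\|+\|\Sigma'^{-1/2}(\mu-\mu')\|.$$

A number $\varepsilon\in(0,1/2)$ is fixed throughout. Unless stated otherwise, $c$, $C$ and $K$ are positive constants which depend only on $\varepsilon$, and $a\asymp b$ means $cb\le a\le Cb$. No constant depends on $k$, $n$ or $\delta$. On any set where $\rho_\infty(\theta,\theta_0)\le C$ we have $\rho_p(\theta,\theta')\asymp\|\mu-\mu'\|+\|\Sigma-\Sigma'\|_p$, and we use this without comment.

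## 2. Affine invariant metrics.

For an ellipsoid $E=\{x:\|B(x-b)\|^2\le1\}$ with $B$ nonsingular, let $E^\eta=\{x:\|B(x-b)\|^2\le e^\eta\}$. The metrics of Davies (1992) are

$$d_{\mathfrak{VE}}(Q,Q')=\sup_E|Q(E)-Q'(E)|,$$

$$d_{\mathfrak E}(Q,Q')=\inf\{\eta>0:\ Q(E)\le Q'(E^\eta)+\eta,\ Q'(E)\le Q(E^\eta)+\eta\text{ for all }E\}.$$

We also use $d_{\mathfrak S}(Q,Q')=\sup_H|Q(H)-Q'(H)|$, where $H$ runs over the strips $\{x:a\le v^Tx\le b\}$. It lies within a factor 2 of the usual half-space metric. All three metrics are affine invariant and are bounded by the total variation distance.

The letter $d$ denotes any one of them. We put $b_d(\varepsilon)=\{Q:d(Q,N)<\varepsilon\}$ and write $\mathfrak U_d(\varepsilon)$ for the union of the affine images of this ball. A functional $T=(\mu,\Sigma)$ on $\mathfrak U_d(\varepsilon)$ is affine equivariant if every nonsingular map $x\mapsto Ax+b$ sends its value to $(A\mu+b,A\Sigma A^T)$. It is Fisher consistent if $T(N_\theta)=\theta$.

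Our first result shows that strips control $d_{\mathfrak E}$ uniformly in the dimension.

**THEOREM 1.** *For every $\eta>0$ there is a $\gamma>0$, independent of $k$, such that $d_{\mathfrak S}(Q,Q')\le\gamma$ implies $d_{\mathfrak E}(Q,Q')\le\eta$.*

PROOF. Fix $E$ as above. Let $F$ and $F'$ be the distribution functions of $Y=\log\|B(X-b)\|\in[-\infty,\infty)$ under $Q$ and $Q'$. If $g\sim N$ is independent of $X$, then $\log|g^TB(X-b)|$ is distributed as $Y+\log|Z|$, with $Z$ an independent standard normal variable. For fixed $g$ its sublevel sets are strips. Hence

$$|f*(F-F')|\le d_{\mathfrak S}(Q,Q'),$$

where $f$ is the density of $\log|Z|$.

The Fourier transform of $f$ is $2^{is/2}\Gamma((1+is)/2)/\sqrt\pi$, which has no zeros. By Wiener's theorem the translates of $f$ span a dense subspace of $L^1(\mathbb R)$ [Rudin (1991), Chapter 9]. So the uniform density $f_0$ on $[0,\eta/2]$ is within $\eta/2$ in $L^1$ of a finite sum $\sum a_jf(\cdot-y_j)$. With $\gamma=\eta/(2+2\sum|a_j|)$ we obtain $|f_0*(F-F')|\le\eta$. Therefore

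$$Q(E)=F(0)\le f_0*F(\eta/2)\le F'(\eta/2)+\eta=Q'(E^\eta)+\eta .$$

The roles of $Q$ and $Q'$ may be exchanged. □

We attach two indices to each metric:

$$(p,\nu)=(2,2)\ \text{ for }d_{\mathfrak{VE}},\qquad (p,\nu)=(\infty,1)\ \text{ for }d_{\mathfrak E}\text{ and }d_{\mathfrak S}.$$

Over a class of sets of Vapnik–Cervonenkis dimension $V$, the expected maximal deviation of $\hat Q_m$ from $Q$ is at most an absolute constant times $(V/m)^{1/2}$ [Vershynin (2018), Section 8.3]. Thus

$$\mathbb E\,d(\hat Q_m,Q)\le C(k^\nu/m)^{1/2},\qquad d=d_{\mathfrak{VE}},\,d_{\mathfrak S}.\tag{3}$$

The bounded differences inequality and Theorem 1 then give, for all three metrics and all $Q$,

$$\mathbb P\big(d(\hat Q_m,Q)\ge\eta\big)\le e^{-c(\eta)m}\qquad\text{if } m\ge K(\eta)k^\nu.\tag{4}$$

The index $p$ gives the norm in which the metric identifies the parameter.

**LEMMA 1.** *If $d(N_\theta,N_{\theta'})\le a<1$, then $\rho_p(\theta,\theta')\le C(a)\,d(N_\theta,N_{\theta'})$.*

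PROOF. See the Appendix. □

## 3. Existence of stable functionals.

**3.1. A functional satisfying a Hölder condition.** Let $r=r(Q)=\inf_\theta d(Q,N_\theta)$ and suppose that $r<1/2$. If $r=0$, Lemma 1 shows that a minimizing sequence converges. Then $Q=N_\theta$ for some $\theta$, and we put $T(Q)=\theta$. Otherwise let

$$h=r(\tfrac12-r),\qquad w_Q(\theta)=\Big(1-\frac{d(Q,N_\theta)-r}{h}\Big)_+ .$$

The two components of $T$ are defined separately by the same rule. For location let $\mathcal Z=\mathbb R^k$ and $q_\theta(z)=\|\Sigma^{-1/2}(z-\mu)\|^2$. For dispersion let $\mathcal Z=\mathrm{PDS}(k)$ and

$$q_\theta(z)=\|\Sigma^{-1/2}z\Sigma^{-1/2}-I_k\|_p^2+\big(\|\Sigma^{1/2}z^{-1}\Sigma^{1/2}\|_\infty-1\big)_+^2 .$$

In both cases $q_\theta$ is convex. With $D$ the dimension of $\mathcal Z$, put

$$V_Q(z)=\sup_\theta\,w_Q(\theta)\big(1+q_\theta(z)/h^2\big).$$

The corresponding component of $T(Q)=(\mu(Q),\Sigma(Q))$ is the mean of the probability density on $\mathcal Z$ proportional to $\exp(-DV_Q)$. All suprema involved may be taken over countable sets, so $T$ is measurable.

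**THEOREM 2.** *For each of the three metrics, $T$ is well defined on $\mathfrak U_d(1/2)$, affine equivariant and Fisher consistent. Let $Q,Q'\in b_d(\varepsilon)$, $\delta=d(Q,Q')$ and $r=\max(r(Q),r(Q'))$. Then the following hold:*

(a) $\rho_p(T(Q),\theta_0)\le C\,d(Q,N)$. *In particular, $T$ has breakdown point $1/2$ at $N$.*

(b) $\|\mu(Q)-\mu(Q')\|\le C\min\big(k^{1/2}\delta,\ \delta+(r\delta)^{1/2}\big)$.

(c) *If $d=d_{\mathfrak{VE}}$, then* $\|\Sigma(Q)-\Sigma(Q')\|_2\le C\min\big(k\delta,\ \delta+(r\delta)^{1/2}\big)$.

PROOF. An affine map applied simultaneously to $Q$, $\theta$ and $z$ leaves $r$, $w$ and $q$ unchanged, and it multiplies Lebesgue measure on $\mathcal Z$ by a constant. This gives equivariance. As $\varepsilon<1/2$ is arbitrary, it is enough to prove existence on $b_d(\varepsilon)$. We may assume that $r=r(Q)\ge r(Q')$, and we note that $h\asymp r$.

Let $\Theta_1=\{\theta:d(N_\theta,N)\le\frac12+\varepsilon\}$. Since $r+h\le\frac12$, the function $w_Q$ vanishes outside $\Theta_1$. By Lemma 1, $\rho_p(\theta,\theta_0)\le C$ on $\Theta_1$. A second application of the lemma, with $a=1/2$, gives

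$$\rho_p(\theta,\theta')\le C\,d(N_\theta,N_{\theta'}),\qquad\theta,\theta'\in\Theta_1.\tag{5}$$

This proves the theorem if $r=0$, so let $r>0$. If $\theta,\theta'\in\Theta_1$ and $\rho_p(\theta,\theta')\le Ch$, then

$$h^2+q_\theta(z)\asymp h^2+q_{\theta'}(z),\qquad z\in\mathcal Z.\tag{6}$$

For the squared norms this follows from the triangle inequality. For the term containing $z^{-1}$ it follows from $\Sigma\preceq(1+Ch)\Sigma'$ and $\Sigma'\preceq(1+Ch)\Sigma$.

Choose $\theta_1$ with $w_Q(\theta_1)\ge1/2$. Let $z_1$ be its component in $\mathcal Z$, and put $v=1+q_{\theta_1}/h^2$. By (5), every $\theta$ with $w_Q(\theta)>0$ satisfies $\rho_p(\theta,\theta_1)\le Ch$. Hence (6) gives

$$v/2\le V_Q\le Cv .$$

It also shows that the supremum defining $V_Q$ may be restricted to those $\theta$ with $w_Q(\theta)\ge c$. Thus $V_Q$ is finite and convex, and $\exp(-DV_Q)$ has moments of all orders. In the cases (b) and (c), where the norm on $\mathcal Z$ is Euclidean, $V_Q$ remains convex after subtraction of $c/h^2$ times the squared norm.

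Let $V$ be any convex function with $V\asymp v$, and let $\mathbb E_V$ refer to the density proportional to $e^{-DV}$. Since $V(z_1)\le C$, convexity gives

$$\int_{\mathcal Z} e^{-DV(z)/2}\,dz\le e^{CD}\int_{\mathcal Z} e^{-DV((z+z_1)/2)}\,dz\le(2e^C)^D\int_{\mathcal Z} e^{-DV(z)}\,dz .$$

By Jensen's inequality $\mathbb E_Ve^{V/2}\le 2e^C$, and so

$$\mathbb E_V\,v^2\le C.\tag{7}$$

Take $V=V_Q$ and apply Jensen's inequality to $q_{\theta_1}$. Its value at the mean is at most $Ch^2$. For dispersion this includes the bound $\Sigma(Q)\succeq cI_k$. Therefore

$$\rho_p(T(Q),\theta_1)\le Ch.\tag{8}$$

Since $d(N_{\theta_1},N)\le3d(Q,N)$, part (a) follows from (5) and (8).

We turn to (b) and (c). If $\delta\ge h/2$, then $r\le C\delta$. Applying (8) to both distributions and using (5), we find $\rho_p(T(Q),T(Q'))\le C\delta$, which suffices.

Suppose now that $\alpha=\delta/h<1/2$. The values of $r$ at $Q$ and $Q'$ differ by at most $\delta$, and so do the values of $h$. Hence $|w_Q-w_{Q'}|\le C\alpha$. Both weights vanish unless $\rho_p(\theta,\theta_1)\le Ch$, so (6) yields

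$$|V_Q-V_{Q'}|\le C\alpha v .$$

Put $U=D(V_{Q'}-V_Q)$, and let the index $s\in[0,1]$ refer to the density defined by $(1-s)V_Q+sV_{Q'}$. Differentiation gives $\frac{d}{ds}\mathbb E_sf=-\operatorname{Cov}_s(f,U)$ for linear $f$ and for $f=U$. In particular,

$$J:=\int_0^1\operatorname{Var}_s(U)\,ds=\mathbb E_0U-\mathbb E_1U .$$

Estimating each of these two expressions by (7), we obtain $J\le C\min(D^2\alpha^2,D\alpha)$.

If a density is a log-concave function times $\exp(-\lambda\|z\|^2/2)$, every linear form of norm 1 has variance at most $1/\lambda$ [Brascamp and Lieb (1976), Theorem 5.1]. Here we may take $\lambda=cD/h^2$. By the Cauchy–Schwarz inequality, the Euclidean distance between the means at $s=0$ and $s=1$ is at most

$$ChD^{-1/2}J^{1/2}\le C\min\big(D^{1/2}\delta,\ (h\delta)^{1/2}\big).$$

As $D=k$ for location and $D=k(k+1)/2$ for dispersion, this proves (b) and (c). □

**3.2. A functional satisfying a Lipschitz condition.** For the two weaker metrics we need a different dispersion functional. Given a norm $s$ on $\mathbb R^k$, define a norm on the $k\times k$ matrices by $\ell_s(B)=\mathbb E\,s(Bg)$, where $g\sim N$. Let $B$ maximize $|\det B|$ subject to $\ell_s(B)\le1$, and put $\Gamma(s)=BB^T$.

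**LEMMA 2.** *The matrix $\Gamma(s)$ is unique. If $s$ and $s'$ are norms with $|s-s'|\le\alpha s$ and $k\alpha\le1/9$, then $\rho_2(\Gamma(s),\Gamma(s'))\le18k\alpha$.*

PROOF. Take any maximizers for $s$ and $s'$. After a linear change of variables the first is $I_k$. Multiplying the second on the right by an orthogonal matrix, we may take it to be some $B\in\mathrm{PDS}(k)$.

The function $\ell_s$ is smooth at nonsingular matrices, and differentiation of the normal density gives

$$\langle\nabla\ell_s(I_k),A\rangle=\mathbb E\big[s(g)(g^TAg-\operatorname{tr}A)\big].$$

By the Lagrange condition and homogeneity, $\nabla\ell_s(I_k)=I_k/k$ and $\nabla\ell_{s'}(B)=B^{-1}/k$. The gradient of the convex function $\ell_{s'}$ is monotone. With $x=\|B-I_k\|_2$ it follows that

$$k^{-1}\langle I_k-B^{-1},B-I_k\rangle\le\langle\nabla\ell_s(I_k)-\nabla\ell_{s'}(I_k),B-I_k\rangle\le\alpha\big(2\,\mathbb E s(g)^2\big)^{1/2}x .$$

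Since $\mathbb Es(g)=1$, the Lipschitz constant of $s$ is at most $(\pi/2)^{1/2}$. The Gaussian Poincaré inequality then gives $\mathbb Es(g)^2\le1+\pi/2$, so the right-hand side is at most $3\alpha x$. In terms of the eigenvalues $b_j$ of $B$, the left-hand side is

$$k^{-1}\sum_j (b_j-1)^2/b_j\ge\frac{x^2}{k(1+x)} .$$

Thus $x\le9k\alpha/2\le1/2$ and $\rho_2(I_k,B^2)\le4x\le18k\alpha$. The case $\alpha=0$ gives uniqueness. □

**THEOREM 3.** *Let $d$ be $d_{\mathfrak E}$ or $d_{\mathfrak S}$. There is a Fisher consistent affine equivariant functional $T'$ on $\mathfrak U_d(1/2)$ such that*

$$\rho_2(T'(Q),T'(Q'))\le Ck\,d(Q,Q')$$

*whenever $Q,Q'\in b_d(\varepsilon)$ and $d(Q,Q')\le c/k$.*

PROOF. Define the norm

$$s_Q(v)=\sup_\theta\big(\tfrac12-d(Q,N_\theta)\big)_+\|\Sigma^{1/2}v\| .$$

It is unaffected by translations of $Q$, and $s_{Q^A}(v)=s_Q(A^Tv)$ for linear $A$. Write $\delta=d(Q,Q')$. By Lemma 1, $s_Q(v)\asymp\|v\|$ and $|s_Q-s_{Q'}|\le C\delta s_Q$ on $b_d(\varepsilon)$.

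By orthogonal invariance $\Gamma(s_N)=\gamma_kI_k$, and $\gamma_k\asymp1/k$. Let $T'(Q)$ consist of the location $\mu(Q)$ of Theorem 2 and the dispersion matrix $\gamma_k\Gamma(s_Q)^{-1}$. Lemma 2 gives the bound for dispersion.

As $\ell_{s_Q}(B)\ge c\|B\|_\infty$, the inverse of the dispersion matrix is at most $CkI_k$. By Theorem 2(b), the location terms of $\rho_2$ are therefore at most $Ck^{1/2}\cdot k^{1/2}\delta$. □

## 4. The optimal modulus of continuity.

**4.1. Equivariant functionals.** The following lemma says that every equivariant dispersion estimator based on $m$ normal observations moves by order $k/m$ when one observation is redrawn. It requires no accuracy or moment assumption. The auxiliary variables $u_i$ will be needed in Section 5.

Let $Y=(Y_1,\dots,Y_m)$ have i.i.d. coordinates $Y_i=(X_i,u_i)$, where $X_i\sim N(0,I_k)$ is independent of $u_i$. Let $Y'$ be obtained from $Y$ by replacing $Y_1$ with an independent copy. A nonsingular matrix $A$ acts by $(x_i,u_i)\mapsto(Ax_i,u_i)$.

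**LEMMA 3.** *Let $m\ge\max(k,3)$. Let $S$ be a $\mathrm{PDS}(k)$-valued function, symmetric in its $m$ coordinates, whose domain is invariant under permutations and nonsingular matrices, and let $S(Ay)=AS(y)A^T$. Write $L=\log S$. Suppose that a subset $G$ of the domain satisfies $\mathbb P(Y\notin G)\le m^{-20}$, and that $\|L(y)-L(y')\|_\infty\le m$ whenever $y,y'\in G$ differ in one coordinate. Then*

$$\mathbb E\big[\|L(Y)-L(Y')\|_\infty^2;\ Y,Y'\in G\big]^{1/2}\ge\frac{k}{10m}.$$

PROOF. We first bound $L$ on a set of large probability. Put $\beta=(m+1)m^{-20}$ and pass from $Y$ to an independent copy one coordinate at a time. With probability at least $1-\beta$, all $m+1$ vectors so obtained lie in $G$. Hence there is a fixed symmetric matrix $L_0$ with

$$\mathbb P\big(Y\in G,\ \|L(Y)-L_0\|_\infty\le m^2\big)\ge1-\beta>1/2 .$$

For orthogonal $U$, the vector $UY$ has the law of $Y$, and $L(UY)=UL(Y)U^T$. It follows that $\|UL_0U^T-L_0\|_\infty\le2m^2$. Averaging over $U$ shows that $L_0$ is within $2m^2$ of a multiple of $I_k$. After multiplying $S$ by a constant we may take this multiple to be zero. With $M=3m^3$, the set

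$$G_1=\{y\in G:\|L(y)\|_2\le M\}$$

then has probability at least $1-\beta$.

Let $\chi(t)=\min(1,(M+2-t)_+)$. Define $F=\chi(\|L\|_2)L$ on the domain of $S$ and $F=0$ elsewhere. Fix a symmetric $A$ with $\|A\|_2=1$, and put $S_s=e^{sA/2}S(y)e^{sA/2}$. In an eigenbasis of $S_s$, with eigenvalues $\lambda_i$,

$$\frac{d}{ds}\langle\log S_s,A\rangle=\sum_{i,j}A_{ij}^2\,\frac{\lambda_i+\lambda_j}{2}\,\frac{\log\lambda_i-\log\lambda_j}{\lambda_i-\lambda_j}\ge1 .$$

Here the last quotient is read as $1/\lambda_i$ when $\lambda_i=\lambda_j$, and we have used the fact that the logarithmic mean is at most the arithmetic mean. Moreover, $\|\log S_s\|_2=\rho_2(S(y),e^{-sA})$ is 1-Lipschitz in $s$.

Consequently, for $0\le s\le1$, the derivative of $\langle F(e^{sA/2}y),A\rangle$ is at least 1 if $y\in G_1$. For every $y$ it is at least $-(M+2)$ at almost every $s$. The derivative at $s=0$ of its expectation is thus at least $1-(M+3)\beta\ge1/2$. As $F$ is bounded, we may also calculate this derivative from the normal density. It equals

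$$\frac m2\,\mathbb E\big[\langle F(Y),A\rangle\langle X_1X_1^T-I_k,A\rangle\big].$$

Sum over an orthonormal basis of the symmetric matrices. Since $F(Y')$ is independent of $X_1$, we obtain

$$\mathbb E\langle F(Y)-F(Y'),X_1X_1^T-I_k\rangle\ge\frac{k^2}{2m}.$$

Now $\|X_1X_1^T-I_k\|_1\le\|X_1\|^2+k$, which has $L^2$-norm at most $3k$. So the $L^2$-norm of $\|F(Y)-F(Y')\|_\infty$ is at least $k/(6m)$. The event that $Y$ or $Y'$ lies outside $G_1$ contributes at most $2(M+2)(2\beta)^{1/2}\le1/(15m)$ to this norm. On $G_1$ we have $F=L$, and the lemma follows. □

For $q=2,\infty$ define

$$\omega_q(d,k,\delta)=\inf_T\ \sup\big\{\rho_q(T(Q),T(Q')):\ Q,Q'\in b_d(\varepsilon),\ d(Q,Q')\le\delta\big\},$$

where $T$ runs over all affine equivariant functionals on $\mathfrak U_d(\varepsilon)$.

**THEOREM 4.** *For all $k\ge1$ and $0<\delta\le1$,*

$$\omega_2(d_{\mathfrak{VE}},k,\delta)\asymp\omega_\infty(d_{\mathfrak{VE}},k,\delta)\asymp\min(k\delta,\delta^{1/2}),$$

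$$\omega_\infty(d_{\mathfrak E},k,\delta)\asymp\omega_\infty(d_{\mathfrak S},k,\delta)\asymp\min(k\delta,1).$$

*The lower bounds hold for the dispersion component alone. For $d_{\mathfrak{VE}}$, the functional of Theorem 2 attains the bound for all $\delta$ simultaneously.*

PROOF. The upper bound for $d_{\mathfrak{VE}}$ follows from Theorem 2. For the other metrics we use Theorem 3 when $k\delta\le c$ and Theorem 2(a) otherwise.

For the lower bounds, let $\Sigma$ be any equivariant dispersion functional. Let $\omega$ be the supremum of $\rho_\infty(\Sigma(Q),\Sigma(Q'))$ over the pairs in question. We may assume that $\omega\le1$. For a large integer $K$ put

$$m=\max(K,\lceil1/\delta\rceil),\qquad j=\min\big(k,\lfloor(m/K)^{1/\nu}\rfloor\big).$$

For $x\in(\mathbb R^j)^m$, let $P_x$ be the empirical measure of $x$ and let $Q_x=P_x\otimes N(0,I_{k-j})$.

Sections of ellipsoids and strips parallel to $\mathbb R^j$ are sets of the same kind or limits of such sets. By Fubini's theorem, $d(Q_x,N)\le d(P_x,N(0,I_j))$ for $d_{\mathfrak{VE}}$ and $d_{\mathfrak S}$. Put $G=\{x:Q_x\in b_d(\varepsilon)\}$. By (4) and Theorem 1, a standard normal sample falls outside $G$ with probability at most $e^{-cm}\le m^{-20}$, provided that $K$ is large enough.

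For $Q_x\in\mathfrak U_d(\varepsilon)$, let $S(x)$ be the upper left $j\times j$ block of $\Sigma(Q_x)$. It is symmetric in the observations and equivariant in dimension $j$. Passing to a principal submatrix does not increase $\rho_\infty$, and changing one observation moves $Q_x$ by at most $1/m\le\delta$. By (2), Lemma 3 applies with constant $u_i$ and gives

$$\omega\ge\frac{j}{10m}\ge c\min\big(k\delta,\delta^{1-1/\nu}\big).\qquad\square$$

**4.2. An example.** The distributions used above have a discrete component. The loss of continuity in the weaker metrics also occurs at smooth distributions with independent, identically distributed coordinates.

Let $k\ge2$, $0<s\le1$ and $\lambda=k^{-1/2}$. Let $Q$ be the law of $k$ independent copies of

$$Z+(s/\lambda)^{1/2}(W-W'),$$

where $Z$ is standard normal, $W$ and $W'$ are Poisson with mean $\lambda/2$, and all three are independent. A single coordinate is nearly $N(0,1)$, whereas the normalized sum of the others is nearly $N(0,1+s)$. The next theorem is obtained by exchanging these two variables after rescaling.

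**THEOREM 5.** *There is a nonsingular matrix $A$ such that, with an absolute constant $C$,*

$$d_{\mathfrak S}(Q,N)\le Cs,\qquad d_{\mathfrak S}(Q,Q^A)\le Ck^{-1/4},$$

*while every affine equivariant dispersion functional defined at $Q$ satisfies*

$$\rho_\infty(\Sigma(Q),\Sigma(Q^A))=\log(1+s).$$

PROOF. See the Appendix. □

By Theorem 1, $d_{\mathfrak E}(Q,Q^A)$ also tends to zero as $k\to\infty$. Both distributions lie in $b_{d_{\mathfrak E}}(\varepsilon)$ if $s$ is small and $k$ is large.

**4.3. Functionals which are not equivariant.** For these we use a form of the fingerprinting lemma. Under $\mathbb E_\Delta$, let $X=(X_1,\dots,X_m)$ be a sample from $N(0,I_k+\Delta)$, and let $X'$ be obtained by redrawing $X_1$.

**LEMMA 4.** *Let $F$ be a bounded symmetric function of $X$ with values in the symmetric matrices. Let $q\in\{2,\infty\}$ and $0<a\le1/2$. If $\|\mathbb E_\Delta F-\Delta\|_q\le a/2$ whenever $\|\Delta\|_q\le a$, then for some such $\Delta$*

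$$\big(\mathbb E_\Delta\|F(X)-F(X')\|_\infty^2\big)^{1/2}\ge k/(12m).$$

PROOF. Let $\mathbf n$ be an outward normal to the convex body $\{\|\Delta\|_q\le a\}$ at a boundary point $\Delta$. The matrix $2(\Delta-\mathbb E_\Delta F)$ belongs to the body, so $\langle\mathbb E_\Delta F,\mathbf n\rangle\ge\langle\Delta,\mathbf n\rangle/2$. By the divergence theorem, the divergence of $\Delta\mapsto\mathbb E_\Delta F$ is at least $k(k+1)/4$ at some point of the body. With $\Gamma=I_k+\Delta$, this divergence equals

$$\frac m2\,\mathbb E_\Delta\big\langle F(X)-F(X'),\ \Gamma^{-1}X_1X_1^T\Gamma^{-1}-\Gamma^{-1}\big\rangle .$$

The trace norm of the second matrix has $L^2$-norm at most $6k$, which gives the result. □

Part (a) of the next theorem shows that Theorem 2(c) is also sharp in the distance $r$ from the model, among all functionals which are Lipschitz at the model.

**THEOREM 6.** (a) *Let $d=d_{\mathfrak{VE}}$ and $0<\delta\le r\le1/4$. Suppose that a functional $\Sigma$ on $b_d(r)$ satisfies $\|\Sigma(Q)-\Gamma\|_2\le B\,d(Q,N(0,\Gamma))$ whenever $\|\Gamma-I_k\|_2\le r$. Then there are $Q,Q'\in b_d(r)$ with $d(Q,Q')\le\delta$ and*

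$$\|\Sigma(Q)-\Sigma(Q')\|_\infty\ge c(B)\min\big(k\delta,(r\delta)^{1/2}\big).$$

(b) *Let $d$ be $d_{\mathfrak E}$ or $d_{\mathfrak S}$, and for each $k$ let $\Sigma_k$ be a Fisher consistent dispersion functional on $b_d(\varepsilon)$. There is no nondecreasing function $\omega$ with $\omega(0+)=0$ such that $\|\Sigma_k(Q)-\Sigma_k(Q')\|_\infty\le\omega(d(Q,Q'))$ for all $k$, $Q$ and $Q'$.*

PROOF. (a) Put $\alpha=r/2$, $m=\max(K,\lceil\alpha/\delta\rceil)$ and $j=\min(k,\lfloor(m/K)^{1/2}\rfloor)$, where $K$ will depend only on $B$. For $x\in(\mathbb R^j)^m$ let

$$Q_x=\big((1-\alpha)N(0,I_j)+\alpha P_x\big)\otimes N(0,I_{k-j})\in b_d(r).$$

Let $F(x)$ be the upper left $j\times j$ block of $(\Sigma(Q_x)-I_k)/\alpha$. Then $\|F\|_2\le B$.

For $\|\Delta\|_2\le a\le1/2$, the second derivative in $s\in[0,1]$ of the density of $N(0,I_j+s\Delta)$ has $L^1$-norm at most $Ca^2$, with $C$ absolute. Hence $(1-\alpha)N(0,I_j)+\alpha N(0,I_j+\Delta)$ is within $C\alpha a^2$ of $N(0,I_j+\alpha\Delta)$ in total variation. The hypothesis and (3) give

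$$\|\mathbb E_\Delta F-\Delta\|_2\le CB(a^2+K^{-1/2}).$$

This is at most $a/2$ if we choose first $a$ small and then $K$ large. Lemma 4 supplies $x$ and $x'$, differing in one observation, with $\|\Sigma(Q_x)-\Sigma(Q_{x'})\|_\infty\ge\alpha j/(12m)$. As $d(Q_x,Q_{x'})\le\alpha/m\le\delta$, this proves (a).

(b) Suppose that $\omega$ exists. By Theorem 1 there is an $a\in(0,1/2]$, independent of $k$, such that $N(0,I_k+\Delta)\in b_d(\varepsilon/2)$ for $\|\Delta\|_\infty\le a$. Choose $\eta\in(0,\varepsilon/2)$ with $\omega(\eta)\le a/4$, and let $m=Kk$ with $K=K(\eta)$ an integer as in (4).

Put $F(x)=\Sigma_k(P_x)-I_k$ if this is defined and has operator norm at most 1, and $F(x)=0$ otherwise. By (4) and Fisher consistency, the hypothesis of Lemma 4 holds with $q=\infty$ for large $k$. Hence

$$1/(12K)\le\omega(1/m)+2\big(2e^{-c(\eta)m}\big)^{1/2}.$$

The right-hand side tends to zero as $k\to\infty$, which is a contradiction. □

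## 5. Rates of convergence.

A discontinuous functional might still be easy to estimate, since the estimator need not be the value of the functional at the empirical measure. We therefore optimize over both. Let $d$ be $d_{\mathfrak E}$ or $d_{\mathfrak S}$ and put

$$R(n,k)=\inf_\Sigma\ \inf_{\hat S}\ \sup_{Q\in b_d(\varepsilon)}\mathbb E_Q\min\big(1,\rho_\infty(\hat S,\Sigma(Q))\big).$$

Here $\Sigma$ runs over all affine equivariant dispersion functionals on $\mathfrak U_d(\varepsilon)$. The second infimum is over all estimators, equivariant or not, based on $n$ independent observations from $Q$.

**THEOREM 7.** *For all $n,k\ge1$,*

$$R(n,k)\asymp\min\Big(1,\Big(\frac{k\log(ek)}{n}\Big)^{1/2}\Big).$$

*The upper bound is attained by a Fisher consistent functional $\Sigma^*$ which does not depend on $n$ and satisfies $cI_k\preceq\Sigma^*(Q)\preceq CI_k$ on $b_d(\varepsilon)$.*

PROOF. For the upper bound we average the dispersion functional $\Sigma$ of Theorem 2 over subsamples, as in Breiman (1996). Let $\varepsilon'=(\varepsilon+1/2)/2$. On $b_d(\varepsilon')$ we have $cI_k\preceq\Sigma\preceq CI_k$. By Theorem 1 we may choose $\gamma$ so that $d_{\mathfrak S}\le3\gamma$ implies $d\le\varepsilon'-\varepsilon$. By (3) we may choose $m=Kk$ so that $\mathbb P(d_{\mathfrak S}(\hat Q_m,Q)\le\gamma)\ge1/2$ for every $Q$.

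With $\chi(t)=\min(1,(2-t/\gamma)_+)$, define

$$\Sigma^*(Q)=a_k\,\mathbb E\big[\chi(d_{\mathfrak S}(\hat Q_m,Q))\,\Sigma(\hat Q_m)\big].$$

The integrand is zero where $\chi$ vanishes, and $a_k\asymp1$ is chosen so that $\Sigma^*(N)=I_k$. This functional is equivariant and has the stated bounds.

If $n<m$ there is nothing to prove. Otherwise form $b=\lfloor n/m\rfloor$ disjoint blocks of size $m$, with empirical measures $P_1,\dots,P_b$, and put

$$\hat S=\frac{a_k}{b}\sum_{i=1}^b\chi(d_{\mathfrak S}(P_i,\hat Q_n))\,\Sigma(P_i).$$

If this is undefined or singular, any value may be used.

When $d_{\mathfrak S}(\hat Q_n,Q)\le\gamma$, the sum is defined, and replacing $\hat Q_n$ by $Q$ changes it by at most $Cd_{\mathfrak S}(\hat Q_n,Q)$ in operator norm. After the replacement it is an average of $b$ independent symmetric matrices of norm at most $C$ and mean $\Sigma^*(Q)$. Such an average deviates from its mean by more than $t$ with probability at most $2k\exp(-cbt^2)$ [Tropp (2012), Theorem 1.3]. By (3), the exceptional event $d_{\mathfrak S}(\hat Q_n,Q)>\gamma$ has probability at most $C(k/n)^{1/2}$. The risk is therefore at most $C(\log(ek)/b)^{1/2}+C(k/n)^{1/2}$, as required.

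For the lower bound, fix any equivariant $\Sigma$ and any estimator, and let $R$ be its maximal risk. Put $m=Kk$ with $K$ large. Let $t$ be the largest reciprocal of a positive integer with

$$t\le\tfrac1{20}(m\log m/n)^{1/2}.$$

It suffices to prove $R\ge ct$, so we may assume that $R<t/4$.

*A testing bound.* Suppose that $Q_0,\dots,Q_l\in b_d(\varepsilon)$ and that $\rho_\infty(\Sigma(Q_i),\Sigma(Q_0))>8R$ for $1\le i\le l$. By Markov's inequality, the event $\rho_\infty(\hat S,\Sigma(Q_0))\le4R$ has probability at least $3/4$ under $Q_0^n$ and at most $1/4$ under each $Q_i^n$. Hence the chi-squared divergence of $l^{-1}\sum_{i=1}^l Q_i^n$ from $Q_0^n$ is at least 1.

We apply this to the weighted measures

$$Q_y=W^{-1}\sum_{i=1}^mu_i^2\delta_{x_i},\qquad W=\sum_{i=1}^m u_i^2,\qquad y=(x_i,u_i)_1^m,\quad 0\le u_i\le1 .$$

Let $Q_0=Q_y$, where the $x_i$ are distinct and $W\ge m/5$. Let $Q_i$ be obtained by lowering $u_i$ by $\tau\le u_i$. Its density with respect to $Q_0$ is

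$$f_i=\frac{1-\beta_i1_{\{x_i\}}}{1-\beta_i\pi_i},\qquad \pi_i=\frac{u_i^2}{W}\le\frac12,\qquad \beta_i=1-\Big(1-\frac\tau{u_i}\Big)^2\le\min\Big(1,\frac{2\tau}{u_i}\Big).$$

Direct calculation gives $\int f_if_j\,dQ_0\le1$ for $i\ne j$, and

$$\int f_i^2\,dQ_0\le1+4\beta_i^2\pi_i\le1+80\tau^2/m .$$

The chi-squared divergence of a mixture of $l$ of the $Q_i^n$ is thus at most $(\exp(80n\tau^2/m)-1)/l$. Provided that all these measures lie in $b_d(\varepsilon)$, we conclude that

$$\#\{i:\rho_\infty(\Sigma(Q_i),\Sigma(Q_0))>8R\}\le\exp(80n\tau^2/m)-1.\tag{9}$$

*Random weights.* Let the $X_i$ be standard normal and the $u_i$ uniform on $\{t,2t,\dots,1\}$, all independent, and put $Y=(X_i,u_i)_1^m$. Among the possible values $y$ with distinct $x_i$, define

$$G=\{W\ge m/4,\ d(Q_y,N)<\varepsilon/2\},\qquad G^+=\{W\ge m/4-1,\ d(Q_y,N)<3\varepsilon/4\}.$$

The bounds (3) and (4) for strips also hold for the weighted sums $m^{-1}\sum u_i^21_H(X_i)$, as one sees by writing $u^2=\int_0^11\{u^2>s\}\,ds$. Since $\mathbb Eu_i^2\ge1/3$, Theorem 1 gives $\mathbb P(Y\notin G)\le e^{-cm}\le m^{-20}$ for large $K$.

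On $G^+$, lowering one $u_i$ moves $Q_y$ by at most $5/m\le\varepsilon/4$ in total variation. Such a change leaves $Q_y$ in $b_d(\varepsilon)$ and keeps $W\ge m/5$. If it starts from $G$, the inequalities defining $G^+$ continue to hold.

For $y\in G^+$, let $\xi_i(y)$ be the $\rho_\infty$-distance by which $\Sigma(Q_y)$ moves when $u_i$ is lowered by $t$. Put $\xi_i=0$ outside $G^+$. By (9) with $\tau=t$, at most $m^{1/5}$ of the $\xi_i$ exceed $8R$.

Next let $J=\lceil(\log m)^{1/2}\rceil$. For $\tau=t/J$ the right-hand side of (9) is less than 1. Dividing the change into $J$ steps shows that every $\xi_i$ is at most $8RJ$. Hence

$$\sum_i\xi_i^2\le64R^2(m+m^{1/5}J^2)\le128R^2m,$$

and by exchangeability

$$\mathbb E\,\xi_1(Y)^2\le128R^2.\tag{10}$$

*Deleting an atom.* For $Y\in G$, lower $u_1$ to zero in steps of size $t$, and call the resulting measure $Q_Y^-$. As $u_1$ is uniform on $1/t$ values,

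$$\rho_\infty\big(\Sigma(Q_Y),\Sigma(Q_Y^-)\big)\le t^{-1}\,\mathbb E\big[\xi_1(Y)\mid X_1,\dots,X_m,u_2,\dots,u_m\big].\tag{11}$$

The right-hand side is at most $8RJ/t\le2J\le m/2$. Two points of $G$ which differ only in the first coordinate have the same $Q^-$. By symmetry and (2), Lemma 3 therefore applies to $S(y)=\Sigma(Q_y)$. Together with (10), (11) and Jensen's inequality it gives

$$\frac{k}{10m}\le\frac2t\big(\mathbb E\,\xi_1(Y)^2\big)^{1/2}\le\frac{23R}{t}.$$

Thus $R\ge t/(230K)$, which completes the proof. □

## APPENDIX

**Proof of Lemma 1.** Constants in this proof depend only on $a$. By invariance we may take the two distributions to be $N$ and $N(\mu,\Sigma)$. Let $\eta$ be their distance.

Strips are limits of ellipsoids, and normal distributions give no mass to their boundaries. So for each of the three metrics and each unit vector $v$, the marginals $N(0,1)$ and $N(b,\sigma^2)$, with $b=v^T\mu$ and $\sigma^2=v^T\Sigma v$, are at $d_{\mathfrak E}$-distance at most $\eta$ on the line.

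This one-dimensional distance tends to 1 as $(b,\log\sigma)$ leaves compact sets. To see this, use the interval $b\pm\sqrt\sigma$ when $\sigma\to0$, the interval $\pm\sqrt\sigma$ when $\sigma\to\infty$, and the interval $\pm|b|^{1/2}$ when $|b|\to\infty$ with $\sigma$ bounded. The distance is continuous, and it is positive away from $(b,\sigma)=(0,1)$. Near that point it is at least $c(|b|+|\log\sigma|)$, because the probabilities of $[-1,0]$ and $[0,1]$ have a nonsingular Jacobian with respect to $(b,\sigma)$. Hence

$$\|\mu\|+\|\log\Sigma\|_\infty\le C\eta,$$

which proves the lemma for $p=\infty$.

Now let $d=d_{\mathfrak{VE}}$ and take $\Sigma=\operatorname{diag}(1+\Delta_j)$. Let $J$ be either $\{j:\Delta_j>0\}$ or $\{j:\Delta_j<0\}$, and put $\beta^2=\sum_J\Delta_j^2$. It suffices to show that $\beta\le C\eta$. We may assume that $\beta>0$, and we put $a_j=|\Delta_j|/\beta$. With independent standard normal $Z_j$, define

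$$Y_0=\sum_Ja_j(Z_j^2-1),\qquad Y_1=\sum_Ja_j\big((1+\Delta_j)Z_j^2-1\big),$$

$$Y_2=\sum_Ja_j\big((\mu_j+(1+\Delta_j)^{1/2}Z_j)^2-1\big).$$

The sublevel sets of $\sum_Ja_jx_j^2$ are limits of ellipsoids. So the distribution functions of $Y_0$ and $Y_2$ differ by at most $\eta\le a<1$. All three variances are at most $C$, while $\mathbb EY_0=0$ and $|\mathbb EY_2|\ge\beta-\|\mu\|^2$. Chebyshev's inequality gives $\beta\le C$.

The total variation distance between $N(\mu,\Sigma)$ and $N(0,\Sigma)$ is at most $C\|\mu\|$. Therefore the distribution functions of $Y_0$ and $Y_1$ differ by at most $C\eta$.

We have $Y_1-Y_0=\pm\beta U$ with a fixed sign, where $U=\sum_Ja_j^2Z_j^2$ satisfies $\mathbb EU=1$ and $\mathbb EU^2\le3$. Choose $K$ so that $\max(|Y_0|,|Y_1|)>K$ has probability at most $1/12$, and let $\psi$ be truncation to $[-K,K]$. Then

$$2KC\eta\ge|\mathbb E\psi(Y_1)-\mathbb E\psi(Y_0)|\ge\beta\big(1-(3/12)^{1/2}\big)=\beta/2 .\qquad\square$$

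**Proof of Theorem 5.** The characteristic function of $Q$ is $e^{-\psi(v)}$, where

$$\psi(v)=\|v\|^2/2+\sum_jf(v_j),\qquad f(y)=\lambda\big(1-\cos(y(s/\lambda)^{1/2})\big).$$

The function $f$ satisfies

$$0\le f(y)\le\min(sy^2/2,\lambda^{1/2}|y|),\qquad |f'(y)-sy|\le\lambda^{-1/2}y^2 .$$

Let $e=(0,\dots,0,1)^T$ and $e'=(k-1)^{-1/2}(1,\dots,1,0)^T$. Write $v=w+ae+be'$ with $w$ orthogonal to $e$ and $e'$. Apply the mean value theorem to $f(y)-sy^2/2$ in the first $k-1$ coordinates, and the bound $f(a)\le\lambda^{1/2}|a|$ in the last. This gives

$$\psi(v)=\psi(w)+\tfrac12a^2+\tfrac12(1+s)b^2+O\big(k^{-1/4}(\|v\|+\|v\|^3)\big).$$

Define $A$ by

$$A^Tv=w+(1+s)^{1/2}b\,e+(1+s)^{-1/2}a\,e' .$$

This map preserves the main term above. Both $\psi(v)$ and $\psi(A^Tv)$ are at least $\|v\|^2/4$, so

$$\big|e^{-\psi(v)}-e^{-\psi(A^Tv)}\big|\le Ck^{-1/4}(\|v\|+\|v\|^3)e^{-\|v\|^2/4}.$$

We also have $|e^{-\psi(v)}-e^{-\|v\|^2/2}|\le s\|v\|^2e^{-\|v\|^2/2}$.

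Two distribution functions on the line with characteristic functions $\phi_1$ and $\phi_2$ differ by at most $(2\pi)^{-1}\int|\phi_1(y)-\phi_2(y)|\,|y|^{-1}dy$. Applying this in every direction gives both bounds on $d_{\mathfrak S}$.

Finally, $Q$ is invariant under permutations and sign changes of the coordinates. Equivariance forces $\Sigma(Q)=\sigma^2I_k$ for some $\sigma>0$, and then $\Sigma(Q^A)=\sigma^2AA^T$. The matrix $AA^T$ has the eigenvalues $1+s$ and $(1+s)^{-1}$, and all its other eigenvalues equal 1. □
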